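# Most-General Strong Why-Not Explanations Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ten Cate, Civili, Sherkhonov and Tan explain a missing query answer by a tuple of concepts that contains it and contains no actual answer. They left open the study of *strong* explanations, which avoid the answers on every instance of the schema. We show that their existence, size and computability results for most-general explanations cannot be extended to strong ones, over the ontology derived from a schema.

We construct a fixed schema, with two keys and non-nested UCQ views, and a fixed unary conjunctive query with comparisons to constants. On a family of instances of this schema, a strong explanation always exists, and a proposed most-general strong explanation can be verified in polynomial time. Nevertheless, it is undecidable whether a most-general strong explanation exists, and the size of the smallest one has no computable bound.

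Both kinds of constraints are needed. With only views, or only functional dependencies, a most-general strong explanation exists whenever a strong one does. The same holds with only inclusion dependencies, and within the fragments of the concept language that forbid selections or bound the number of conjuncts.

## 1. Introduction and Results

A user who misses a tuple in a query result may want to know which broader class of tuples is missing along with it. Ten Cate, Civili, Sherkhonov and Tan [1] formalize this with ontologies. An *explanation* is a tuple of concepts whose extension contains the missing tuple and is disjoint from the result. The preferred explanations are the *most general* ones.

If no ontology is supplied, one is derived from the schema, with concepts built by selection, projection and intersection. For this ontology, the search for a most-general explanation can be confined to the constants of the database and of the missing tuple. One can then be computed in doubly exponential time, provided that subsumption is in ExpTime [1, Sections 5.2 and 5.3].

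An explanation may hold by an accident of the current data. For this reason, [1, Section 6] proposes *strong explanations*, which must be disjoint from the query result on every instance. These point to the query and the integrity constraints as the reason for the missing answer. Their study was left for future work.

**The limits of strong explanations:** We ask whether the results of [1] extend to strong explanations. We consider schemas with keys and views defined by unions of conjunctive queries (UCQs). For such schemas, both subsumption and being a strong explanation are decidable within the polynomial hierarchy.

Even so, the answer is negative. With one key and one view, every strong explanation may be strictly less general than another (Example 3.2). Our main result turns this failure into a model of computation. For every register machine we construct a schema, a query with comparisons to constants, and instances $I_1,I_2,\dots$ with the following property (Theorem 5.1):

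> A most-general strong explanation exists over $I_n$ if and only if the machine halts on $n$. If it halts after $h$ steps, the smallest one has between $\Omega(h)$ and $(n+h)^{O(1)}$ conjuncts.

Existence is thus undecidable already for a fixed schema and query. The cause is not that candidates are hard to check: on these instances they can be checked in polynomial time. The cause is that maximality can force an explanation to introduce new constants and to write out a whole computation on them.

Table 1 places this lower bound next to the positive results of Section 6.

| Setting | If a strong explanation exists, does a most-general one? |
|---|---|
| nested UCQ views only | yes, made of nominals and $\top$ |
| inclusion dependencies only | yes, made of nominals and $\top$ |
| functional dependencies only | yes, with $O(\lvert I\rvert)$ conjuncts per concept for a fixed schema |
| any mix of these, with no selections or at most $N$ conjuncts per concept | yes, within that fragment |
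| **keys and UCQ views** | **not always; undecidable; no computable size bound** |

*Table 1: Most-general strong explanations for the ontology derived from a schema.*

**More related work:** We know of no earlier results on strong explanations beyond their definition in [1]. Other approaches explain missing answers by facts that would have to be added [3, 4, 7], or summarize provenance by constraints [6].

The closest results concern *weakly most-general fitting* conjunctive queries [2]. These may also fail to exist, because of infinite chains of generalizations. Their existence is ExpTime-complete, however, and doubly exponential size suffices. Our concepts have no joins except on the answer variable, and the infinite chains come from the order on constants.

We use several standard ideas. Testing containment on finitely many order types goes back to Klug [8]. Guessing by complementary atoms, and arguing that each atom of a minimal model is needed by some clause, are familiar from disjunctive logic programming [5]. Encoding halting by finite models is due to Trakhtenbrot [10]. The new step is to enforce existential rules through the requirement that a maximal concept be a *finite* expression.

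**Outline:** Sections 2 and 3 give definitions and an example. Section 4 relates strong explanations to models of positive clauses. Section 5 proves the lower bounds, and Section 6 proves the positive results.

## 2. Preliminaries

We follow [1], taking $\mathbb Q$ as the densely ordered set of constants. Instances are finite and satisfy the constraints of their schema. Conjunctive queries (CQs) are safe and have at least one relational atom. They may contain constants and comparisons of a variable with a constant, but no comparisons between variables.

**Integrity constraints.** We consider functional dependencies (FDs), inclusion dependencies (IDs), and UCQ-view definitions, which may be nested acyclically. Relations that are not views are *base relations*. A *key-view schema* has only keys on base relations and UCQ views over base relations.

**Concepts.** A *box* is a product of intervals whose endpoints are rational or infinite. A selection by comparisons with constants is a selection $\sigma_B$ by a box $B$. A *conjunct* is a nominal $\{c\}$ or an expression $\pi_A(\sigma_B(R))$, where $A$ is an attribute of the relation $R$. A *concept* is a finite intersection ($\sqcap$) of conjuncts, and $\top$ is the empty intersection.

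We write $C^I$ for the extension of $C$ in $I$. We write $C\sqsubseteq C'$ if $C^I\subseteq C'^I$ for all instances $I$ of the schema $\mathbf S$. This is the ontology $\mathcal O_{\mathbf S}$ of [1]. Tuples of concepts are compared componentwise.

Constraints, queries and concepts are invariant under order automorphisms that fix the constants they mention.

## 3. Strong Why-Not Explanations

**Definition 3.1.** Let $I$ be an instance of $\mathbf S$, let $q$ be an $m$-ary CQ, and let $\bar a\notin q(I)$. A tuple $(C_1,\dots,C_m)$ of concepts is a *strong explanation* if

- $a_i\in C_i^I$ for all $i$, and
- $(C_1^{I'}\times\dots\times C_m^{I'})\cap q(I')=\emptyset$ for every instance $I'$ of $\mathbf S$.

It is a *most-general strong explanation* (MGSE) if no strong explanation is strictly more general.

This combines the definitions of "strong" and "most general" from [1], for $\mathcal O_{\mathbf S}$. In [1], $I'$ ranges over the instances that respect the subsumptions of the ontology. For $\mathcal O_{\mathbf S}$, these are all instances.

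The other derived ontology of [1], in which subsumption is evaluated on $I$ alone, gives nothing new in the full concept language. An absent fact yields a concept that is empty in $I$, and hence subsumed by $\{0\}\sqcap\{1\}$. So every $I'$ that respects the subsumptions is contained in $I$, and every explanation is strong.

**Example 3.2.** Take base relations $\mathit{Room}(x)$, $\mathit{Request}(y,z)$ and $\mathit{Setting}(k,j,s)$, where $k$ is a key. In setting $j=0$, all requests are booked. In setting $j=1$, there is an inspection at time $s$, and only requests that start or end at $s$ are booked:

$$
\begin{aligned}
\mathit{Booking}(x,y,z)\leftrightarrow{}&\mathit{Room}(x)\wedge\mathit{Request}(y,z)\wedge{}\\
&\big(\exists s\,\mathit{Setting}(0,0,s)\vee\mathit{Setting}(0,1,y)\vee\mathit{Setting}(0,1,z)\big).
\end{aligned}
$$

The query asks for the rooms inspected during $[0,1]$:

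$$q(x)=\exists j,s\;\big(\mathit{Room}(x)\wedge\mathit{Setting}(0,j,s)\wedge j>0\wedge 0\le s\le1\big).$$

The base facts are $\mathit{Room}(3)$, $\mathit{Request}(-1,2)$ and $\mathit{Setting}(0,0,0)$. Why is room 3 not an answer?

The concept $C[c,d]=\pi_x(\sigma_{y<c,\,z>d}(\mathit{Booking}))$ rules out an inspection during $[c,d]$. This gives a strictly ascending chain of strong explanations:

$$C[0,1]\ \sqsubset\ C[0,\tfrac12]\sqcap C[\tfrac12,1]\ \sqsubset\ C[0,\tfrac14]\sqcap C[\tfrac14,\tfrac12]\sqcap C[\tfrac12,1]\ \sqsubset\ \cdots$$

Example 4.7 shows that there is no MGSE at all. $\square$

The basic reasoning tasks remain decidable for such schemas.

**Proposition 3.3.** *For schemas with FDs on base relations and non-nested UCQ views, being a strong explanation is in coNP, and subsumption is in $\Pi^p_2$.*

*Proof.* Take a counterexample to disjointness. Keep only the base facts in one match of $q$ and in one match of each conjunct. For a counterexample to $C\sqsubseteq C'$, keep one match of each conjunct of $C$.

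Deleting base facts preserves FDs and can only shrink views, so we still have a counterexample. Its base facts have a description of polynomial size, up to order automorphisms. We guess these facts and the matches. For subsumption, we also check in coNP that the chosen element is not in $C'$. $\square$

## 4. Obtaining Schemas from Clauses

We show that MGSEs can represent the minimal models of positive clauses over a dense order.

### 4.1 Clause systems

Let $\mathbb J=[0,1]\cap\mathbb Q$. We write points of $\mathbb J^{2k}$ as $(\bar c;\bar d)$ and order them by

$$(\bar c;\bar d)\preceq(\bar c';\bar d')\iff \bar c\le\bar c'\text{ and }\bar d\ge\bar d'\quad\text{(coordinatewise).}$$

We write ${\uparrow}\omega$ and ${\downarrow}\omega$ for the sets of points above and below $\omega$, including $\omega$. A *cone* is a product of $k$ nonempty final segments and $k$ nonempty initial segments of $\mathbb J$, each with a rational endpoint. A set is *finitary* if it is a finite, possibly empty, union of cones. Finitary sets are upward closed.

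**Lemma 4.1.**

1. *If $X$ is finitary, then so is $X\setminus{\downarrow}\omega$.*
2. *A cone contained in a finite union of cones is contained in one of them.*
3. *If a finitary set contains $(\bar x,s;\bar x,s)$ for all $s\in\mathbb J$, then it contains $(\bar x,s;\bar x,s')$ for some $s<s'$.*

*Proof.* (1) The complement of ${\downarrow}\omega$ is a union of at most $2k$ cones. The intersection of two cones is a cone or is empty.

(2) Otherwise, for each of the finitely many cones, pick a point of the given cone outside it. The $\preceq$-meet of these points lies in the given cone and in none of the others.

(3) Two of the points lie in the same cone, and a cone is a product. $\square$

**Definition 4.2.** A *clause system* $\Gamma$ has finitely many *ordered symbols* of positive even arity, and possibly an *input symbol* $\mathit{In}$ of arity $e\geq 1$. It has clauses numbered $1,\dots,r$, where $r\ge1$. A clause is a disjunction of atoms in which no symbol occurs twice. The arguments are variables among $\bar s=s_1,\dots,s_p$ or constants from $\mathbb J$.

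Let $D\subseteq\mathbb J^e$ be finite. A *$D$-interpretation* $U$ assigns a finitary set to each ordered symbol and a subset of $D$ to $\mathit{In}$. It is a *$D$-model* if all clauses hold for all $\bar s\in\mathbb J^p$. A $D$-model is *minimal* if it contains no other $D$-model, symbol by symbol.

### 4.2 The schema of a clause system

The schema $\mathbf S_\Gamma$ has the following base relations:

- $\mathit{Root}(x)$;
- $F_\tau(\bar z)$, for each symbol $\tau$, with the arity of $\tau$;
- $\mathit{Ctl}(k,j,\bar s)$, with key $k$;
- $\mathit{Tag}(\bar z,b)$, with key $\bar z$ of length $e$, if there is an input symbol.

For each symbol $\tau$, there is a view

$$V_\tau(x,\bar z)\leftrightarrow\bigvee_{j=0}^r\exists\bar s\,\big(\mathit{Root}(x)\wedge F_\tau(\bar z)\wedge\mathit{Ctl}(0,j,\bar s)\wedge\gamma_{\tau,j}\big).$$

Here $\gamma_{\tau,j}$ is true if $j=0$ or if $\tau$ does not occur in clause $j$. If clause $j$ contains the atom $\tau(\bar t)$, then

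$$
\gamma_{\tau,j}=\begin{cases}\bigvee_i z_i=t_i&\text{if }\tau\text{ is ordered},\\ \mathit{Tag}(\bar z,0)\wedge\mathit{Tag}(\bar t,1)&\text{if }\tau=\mathit{In}.\end{cases}
$$

After distributing the disjunction, an equality $z_i=s_l$ is eliminated by substituting $z_i$ for $s_l$. Thus $\mathbf S_\Gamma$ is a key-view schema. The query is

$$q_\Gamma(x)=\exists j,\bar s\,\Big(\mathit{Root}(x)\wedge\mathit{Ctl}(0,j,\bar s)\wedge j>0\wedge\bigwedge_l0\le s_l\le1\Big).$$

The instance $I_D$ has these base facts:

- $\mathit{Root}(3)$ and $\mathit{Ctl}(0,0,\bar0)$;
- $F_\tau(-1,\dots,-1;2,\dots,2)$, for each ordered $\tau$;
- $F_{\mathit{In}}(\bar d)$, for each $\bar d\in D$.

We ask why $3\notin q_\Gamma(I_D)$. Intuitively, an instance in which the query has an answer selects one ground clause through $\mathit{Ctl}$. A strong explanation must rule out every such selection.

### 4.3 Explanations as models

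Call $C$ *admissible* if $3\in C^{I_D}$. The value 3 occurs only in $\mathit{Root}$ and in the first column of the views. Hence every conjunct of an admissible concept has one of the forms

$$\{3\},\qquad \pi_1(\sigma_H(\mathit{Root})),\qquad \pi_1(\sigma_{H\times B}(V_\tau)),$$

where $3\in H$ and $B$ contains a tuple of $F_\tau^{I_D}$. In the last case, we call $B$ a *$\tau$-box* of $C$. Let $H_C$ be the intersection of all the intervals $H$, where a nominal contributes $\{3\}$. The empty intersection is $\mathbb Q$.

**Lemma 4.3.** *Let $C$ and $C'$ be admissible, and suppose that $C$ has a conjunct on a view. Then $C\sqsubseteq C'$ if and only if $H_C\subseteq H_{C'}$ and, for all $\tau$, each $\tau$-box of $C'$ contains a $\tau$-box of $C$.*

*Proof.* The condition is sufficient because $V_\tau(x,\bar z)$ implies $\mathit{Root}(x)$.

For necessity, let $b\in H_C$. Take the base facts $\mathit{Root}(b)$ and $\mathit{Ctl}(0,0,\bar0)$, and one fact $F_\tau(\bar z)$ from each $\tau$-box of $C$. Then $V_\tau=\{b\}\times F_\tau$ for all $\tau$, so $b$ is in $C$. Hence $b$ is in $C'$, and $b\in H_{C'}$. If a $\tau$-box of $C'$ contained no $\tau$-box of $C$, we could choose all the $F_\tau$-facts outside it, a contradiction. $\square$

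Let $\tau(\bar t)$ be a ground atom over $\mathbb J$. A tuple $\bar z$ is *compatible* with it if

- $\tau$ is ordered and $z_i=t_i$ for some $i$, or
- $\tau=\mathit{In}$ and $\bar z\ne\bar t$.

A $\tau$-box *blocks* $\tau(\bar t)$ if it contains no compatible tuple. Let $U_C(\tau)$ be the set of all $\bar t$ such that some $\tau$-box of $C$ blocks $\tau(\bar t)$.

For ordered $\tau$, a box $\prod_iB_i$ blocks exactly the tuples in $\prod_i(\mathbb J\setminus B_i)$. This set is a cone or is empty, because the box contains $(-1,\dots,-1;2,\dots,2)$. An $\mathit{In}$-box blocks $\mathit{In}(\bar t)$ only if it equals $\{\bar t\}$, and then $\bar t\in D$. So $U_C$ is a $D$-interpretation.

Conversely, let $U$ be a $D$-interpretation, with each finitary set given as a union of cones. We define an admissible concept $C_U$ whose conjuncts are all on views and have $H=\mathbb Q$.

- Each $\bar t\in U(\mathit{In})$ contributes the $\mathit{In}$-box $\{\bar t\}$.
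- Each cone $\prod_{i=1}^{2k}X_i$ of $U(\tau)$ contributes the $\tau$-box $\prod_iB_i$. Here $B_i$ is the largest interval that is disjoint from $X_i$ and contains $-1$ (if $i\le k$) or $2$ (if $i>k$).

Since $\mathbb J\setminus B_i=X_i$, we have $U_{C_U}=U$.

**Lemma 4.4.** *An admissible concept $C$ is a strong explanation if and only if $U_C$ is a $D$-model.*

*Proof.* Suppose that clause $j$ fails in $U_C$ at $\bar s\in\mathbb J^p$. Take the facts $\mathit{Root}(3)$ and $\mathit{Ctl}(0,j,\bar s)$. From each $\tau$-box of $C$, choose a tuple $\bar z$ and add $F_\tau(\bar z)$. If the ground clause has a $\tau$-atom, choose $\bar z$ compatible with it. This is possible because there is only one such atom, and it is not blocked.

If the ground clause contains $\mathit{In}(\bar t)$, also add $\mathit{Tag}(\bar t,1)$, and add $\mathit{Tag}(\bar z,0)$ for the tuples chosen from the $\mathit{In}$-boxes. Both keys hold, and every chosen tuple satisfies $\gamma_{\tau,j}$. In this instance, 3 belongs both to $C$ and to the result of $q_\Gamma$. So $C$ is not strong.

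Now let $U_C$ be a $D$-model. Since $r\geq 1$, the concept $C$ has a conjunct on a view. Suppose that $q_\Gamma(I')\neq\emptyset$. The unique $\mathit{Ctl}$-fact of $I'$ with key 0 is then $\mathit{Ctl}(0,j,\bar s)$, with $j>0$ and $\bar s\in\mathbb J^p$.

If $j$ is not a clause number, all views are empty, and so is $C^{I'}$. Otherwise, some atom $\tau(\bar t)$ of clause $j$ at $\bar s$ is blocked by a box of $C$. For every fact $V_\tau(b,\bar z)$ of $I'$, the tuple $\bar z$ is compatible with this atom. This follows from $\gamma_{\tau,j}$, together with the key of $\mathit{Tag}$ when $\tau=\mathit{In}$. So the conjunct with the blocking box is empty, and again $C^{I'}=\emptyset$. $\square$

**Lemma 4.5.** *Let $C$ be a strong explanation.*

1. *If $C'$ is admissible and $C\sqsubseteq C'$, then $U_{C'}\subseteq U_C$.*
2. *If $U\subseteq U_C$ is a $D$-interpretation, then $C\sqsubseteq C_U$.*

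*Proof.* By Lemma 4.4, $C$ has a conjunct on a view, so Lemma 4.3 applies. Part (1) follows because a smaller box blocks at least the same atoms.

For (2), take a cone $\prod_i X_i$ of $U(\tau)$. By Lemma 4.1(2), it is blocked by a single $\tau$-box $\prod_i B_i$ of $C$. Each $B_i$ is then disjoint from $X_i$, so this box lies inside the box of $C_U$ for that cone. Every $\mathit{In}$-box of $C_U$ is an $\mathit{In}$-box of $C$. Finally, $H_{C_U}=\mathbb Q$. $\square$

**Theorem 4.6.** *Consider the question why $3\notin q_\Gamma(I_D)$.*

1. *If $C$ is an MGSE, then $U_C$ is a minimal $D$-model.*
2. *If $U$ is a minimal $D$-model, then $C_U$ is an MGSE.*
3. *For fixed $\Gamma$, given $D$ and a concept, one can decide in polynomial time whether the concept is a strong explanation and whether it is an MGSE.*

*Proof.* (1) Let $U\subseteq U_C$ be a $D$-model. Then $C_U$ is strong and $C\sqsubseteq C_U$. By maximality, $C_U\sqsubseteq C$. Lemma 4.5(1) gives $U_C\subseteq U$.

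(2) Let $C'$ be strong with $C_U\sqsubseteq C'$. Then $U_{C'}$ is a $D$-model contained in $U$, so it equals $U$. Lemma 4.5(2) gives $C'\sqsubseteq C_U$.

(3) First check that the concept $C$ is admissible. Let $K$ consist of $0$, $1$, the constants of $\Gamma$, and the endpoints in $\mathbb J$ of the intervals of $C$. The *cells* of $K$ are its points and the open intervals between consecutive points. The truth of an atom in $U_C$ depends only on the cells of its arguments. So the clauses can be checked using one representative per cell, and Lemma 4.4 decides whether $C$ is strong.

By (1), (2) and Lemma 4.5(2), a strong explanation $C$ is an MGSE exactly when $U_C$ is minimal and $C_{U_C}\sqsubseteq C$. Lemma 4.3 decides the second condition.

Clauses are positive and finitary sets are upward closed. Hence $U_C$ fails to be minimal exactly when one of the following deletions leaves a model:

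- deleting one tuple from $U_C(\mathit{In})$;
- deleting ${\downarrow}\omega$ from $U_C(\tau)$, for an ordered $\tau$ and some $\omega\in U_C(\tau)$.

Up to automorphisms fixing $K$, there are polynomially many choices of $\omega$. Each can be tested as above. $\square$

**Example 4.7.** Up to renaming, Example 3.2 is the schema of the single clause $\tau(s;s)$. By Lemma 4.1(3), every model contains some $\omega=(s;s')$ with $s<s'$. No point of the form $(u;u)$ lies below $\omega$, so deleting ${\downarrow}\omega$ leaves a smaller model. Hence there is no minimal model, and no MGSE. $\square$

## 5. Lower Bounds for Most-General Strong Explanations

A *register machine* has finitely many registers holding natural numbers, and a finite program. An instruction either halts, or increments a register and jumps, or tests a register. A test jumps to one instruction if the register is zero. Otherwise it decrements the register and jumps to another.

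The input $n\ge1$ is placed in the first register, and the other registers start at zero. Every recursively enumerable (r.e.) set of positive integers is the set of inputs on which some register machine halts [9].

**Theorem 5.1.** *For every register machine $\mathcal M$, there are a key-view schema with two keys, a unary CQ $q$ with comparisons to constants, and instances $I_n$ with $O(n)$ facts, computable from $n\geq1$, such that the following hold for the question why $3\notin q(I_n)$.*

1. *A strong explanation exists. Given $I_n$ and a concept, one can decide in polynomial time whether the concept is a strong explanation and whether it is an MGSE.*
2. *An MGSE exists if and only if $\mathcal M$ halts on $n$.*
3. *If $\mathcal M$ halts on $n$ after $h$ steps, then every MGSE has $\Omega(h)$ conjuncts and $\Omega(h)$ distinct constants. Some MGSE has $(n+h)^{O(1)}$ conjuncts.*

*The hidden constants depend only on $\mathcal M$.*

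The proof makes the obstruction of Example 4.7 conditional. Whenever the body of a rule holds, a model must contain a whole diagonal of atoms. A finitary model must then also contain an atom off the diagonal. In a minimal model, that atom has to be needed by some clause, and we arrange that it is needed only if the head of the rule holds.

### 5.1 Existential rules

A *rule set* $T$ is a finite set of

- *existential rules* $\psi(\bar x,\bar u)\to\exists\bar y\,\chi(\bar x,\bar y)$, and
- *denials* $\psi\to\bot$.

Here $\psi$ and $\chi$ are conjunctions of relational atoms of positive arity, with constants from $\mathbb J$. No relation occurs twice in the same conjunction. The variables $\bar x$ are those that occur on both sides. Only the body of an existential rule may be empty.

One relation $G$, of arity $e$, is distinguished. A *$D$-solution* is a finite set $M$ of facts over $\mathbb J$ that satisfies $T$ and has $G^M\subseteq D$.

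The clause system $\Gamma_T$ has the following symbols:

- the input symbol $\mathit{In}$;
- ordered symbols $\mathit{No}_R$ and $\mathit{Some}_R$ of arity $2k$, for each $k$-ary relation $R$;
- an ordered symbol $W_\rho$ of arity $2(|\bar x|+1)$, for each existential rule $\rho$.

For a conjunction $\varphi$, let $\widehat\varphi$ be the disjunction of the atoms $\mathit{No}_R(\bar t;\bar t)$, for $R(\bar t)$ in $\varphi$. The clauses are:

$$
\begin{array}{lll}
\text{(C1)}&\mathit{No}_R(\bar c;\bar d)\vee\mathit{Some}_R(\bar d;\bar c)&\text{for each relation }R,\\
\text{(C2)}&\mathit{No}_G(\bar x;\bar x)\vee\mathit{In}(\bar x),\\
\text{(C3)}&\widehat\psi&\text{for each denial},\\
\text{(C4)}&\widehat\psi\vee W_\rho(\bar x,s;\bar x,s)&\text{for each existential rule }\rho,\\
\text{(C5)}&\widehat\chi\vee W_\rho(\bar x,0;\bar x,1)&\text{for each existential rule }\rho.
\end{array}
$$

In (C4), $s$ is a fresh variable. No symbol occurs twice in a clause. The next two lemmas concern the question why $3\notin q_{\Gamma_T}(I_D)$.

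**Lemma 5.2.** *Let $C$ be an MGSE. Let $K$ consist of $0$, $1$, the constants of $T$, and the endpoints in $\mathbb J$ of the intervals of $C$. Then there is a $D$-solution with at most $2|K|$ elements.*

*Proof.* By Theorem 4.6, $U=U_C$ is a minimal $D$-model. Define a possibly infinite set of facts

$$M_\infty=\{R(\bar x): (\bar x;\bar x)\notin U(\mathit{No}_R)\}.$$

A ground conjunction $\varphi$ holds in $M_\infty$ exactly when $\widehat\varphi$ is false in $U$. By (C2), we have $G^{M_\infty}\subseteq D$. By (C3), all denials hold.

Suppose that the body $\psi(\bar x,\bar u)$ of an existential rule $\rho$ holds in $M_\infty$. By (C4), $U(W_\rho)$ contains $(\bar x,s;\bar x,s)$ for all $s\in\mathbb J$. By Lemma 4.1(3), it contains some

$$\omega=(\bar x,s;\bar x,s')\qquad\text{with }s<s'.$$

Delete ${\downarrow}\omega$ from $U(W_\rho)$. By Lemma 4.1(1) and minimality, some ground clause becomes false. This clause has an atom $W_\rho(\omega')$ with $\omega'\preceq\omega$, and its other atoms are false in $U$.

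The clause cannot be an instance of (C4). Indeed, $(\bar x',v;\bar x',v)\preceq\omega$ would give $s'\le v\le s$. So it is an instance of (C5), and $\omega'=(\bar x',0;\bar x',1)$. Now $\omega'\preceq\omega$ gives $\bar x'\le\bar x\le\bar x'$, so $\bar x'=\bar x$. Since $\widehat\chi$ is false in this instance, $\chi(\bar x,\bar y)$ holds for some $\bar y$. Hence $M_\infty$ satisfies $T$.

It remains to make the structure finite. Membership in $M_\infty$ depends only on the cells of $K$. Choose one representative per cell, and let $M$ be the restriction of $M_\infty$ to the representatives. Sending each value to its representative is a homomorphism $M_\infty\to M$ that fixes the representatives, including the constants of $T$. So $M$ satisfies the existential rules. The denials and the condition $G^M\subseteq D$ are inherited from $M_\infty$. $\square$

**Lemma 5.3.** *If there is a $D$-solution $M$ with $n'$ elements, then there is an MGSE with $(n'+2)^{O(1)}$ conjuncts, where the exponent depends only on $T$.*

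*Proof.* Put $U(\mathit{In})=G^M$ and

$$
\begin{aligned}
U(\mathit{No}_R)&=\mathbb J^{2k}\setminus\bigcup_{\bar b\in R^M}{\downarrow}(\bar b;\bar b),\\
U(\mathit{Some}_R)&=\bigcup_{\bar b\in R^M}{\uparrow}(\bar b;\bar b),\\
U(W_\rho)&=\bigcup_{\bar x\,:\,M\models\exists\bar y\,\chi(\bar x,\bar y)}{\uparrow}(\bar x,0;\bar x,1).
\end{aligned}
$$

All three unions are finite. By Lemma 4.1(1) and its proof, these sets are unions of cones whose endpoints are $0$, $1$ or elements of $M$. There are only polynomially many such cones.

The atom $\mathit{Some}_R(\bar d;\bar c)$ says that some $\bar b\in R^M$ satisfies $\bar c\le\bar b\le\bar d$. The atom $\mathit{No}_R(\bar c;\bar d)$ says that none does. So exactly one atom is true in each instance of (C1).

In particular, $\mathit{No}_R(\bar x;\bar x)$ is false exactly when $R(\bar x)\in M$. This gives (C2), (C3) and (C5). Clause (C4) holds because $M$ satisfies $\rho$ and $(\bar x,0;\bar x,1)\preceq(\bar x,s;\bar x,s)$. So $U$ is a $D$-model.

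Let $U'\subseteq U$ be a $D$-model. By (C1), $U'$ agrees with $U$ on all $\mathit{No}_R$ and $\mathit{Some}_R$. Then (C2) forces $U'(\mathit{In})=G^M$. Likewise, (C5) forces all the points that generate $U(W_\rho)$ into $U'(W_\rho)$. So $U'=U$, and $C_U$ is an MGSE by Theorem 4.6. $\square$

### 5.2 Register machines

*Proof of Theorem 5.1.* We encode the input as a path whose last edge is marked:

$$D_n=\Big\{\big(\tfrac in,\tfrac{i+1}n,0\big):0\le i\le n-2\Big\}\cup\Big\{\big(\tfrac{n-1}n,1,1\big)\Big\}.$$

The rule set $T$ depends only on $\mathcal M$. For each instruction $\ell$, it uses a relation $\mathit{Conf}_\ell(t,\bar v)$, which holds a time $t$ and register values $\bar v$. The following rules read the input and start the machine at its first instruction $\ell_0$:

$$
\begin{aligned}
&\to\exists y,u\;G(0,y,u), & G(x,y,0)&\to\exists z,u\;G(y,z,u),\\
&\to\mathit{Conf}_{\ell_0}(0,1,0,\dots,0), & G(x,y,u)&\to\mathit{Succ}(x,y).
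\end{aligned}
$$

Write $\bar v[w]$ for $\bar v$ with its $i$-th entry replaced by $w$. An instruction $\ell$ that increments register $i$ and jumps to $\ell'$ gives the rule

$$\mathit{Conf}_\ell(t,\bar v)\to\exists t',w\,\big(\mathit{Step}(t,t')\wedge\mathit{Succ}(v_i,w)\wedge\mathit{Conf}_{\ell'}(t',\bar v[w])\big).$$

An instruction $\ell$ that tests register $i$, and jumps to $\ell'$ on zero and to $\ell''$ otherwise, gives the rules

$$
\begin{aligned}
\mathit{Conf}_\ell(t,\bar v[0])&\to\exists t'\,\big(\mathit{Step}(t,t')\wedge\mathit{Conf}_{\ell'}(t',\bar v[0])\big),\\
\mathit{Conf}_\ell(t,\bar v)\wedge\mathit{Succ}(w,v_i)&\to\exists t'\,\big(\mathit{Step}(t,t')\wedge\mathit{Conf}_{\ell''}(t',\bar v[w])\big).
\end{aligned}
$$

Three more rules make time acyclic:

$$\mathit{Step}(t,t')\to\mathit{Lt}(t,t'),\qquad \mathit{Step}(t,t')\wedge\mathit{Lt}(t',t'')\to\mathit{Lt}(t,t''),\qquad \mathit{Lt}(t,t)\to\bot.$$

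No relation occurs twice in a body or twice in a head. We take the schema $\mathbf S_{\Gamma_T}$, the query $q=q_{\Gamma_T}$, and the instances $I_n=I_{D_n}$.

*Solutions are at least as large as the run.* In a $D_n$-solution, the rules for $G$ force $G=D_n$. Say that $v$ *represents* the number $m$ if there is a $\mathit{Succ}$-walk of length $m$ from $0$ to $v$. Then $0$ represents zero and $1$ represents $n$.

Suppose that $\mathcal M$ runs for at least $h$ steps on $n$. By induction, there is a $\mathit{Step}$-walk $t_0,\dots,t_h$ with the following property: for each $j$, the solution has a fact $\mathit{Conf}_\ell(t_j,\bar v)$ that represents the configuration after $j$ steps. For a test, note that only $0$ represents zero. If $v_i$ represents a positive number, the last edge of its walk supplies $w$.

The rules for $\mathit{Lt}$ make $t_0,\dots,t_h$ distinct. So every $D_n$-solution has more than $h$ elements. In particular, there is none if $\mathcal M$ does not halt.

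*A halting run gives a solution.* Suppose that $\mathcal M$ halts after $h$ steps. Choose distinct $b_0,\dots,b_{n+h}\in\mathbb J$ with $b_j=j/n$ for $j\le n$. Put $G=D_n$ and

$$\mathit{Succ}=\{(b_j,b_{j+1}):j<n+h\},\qquad \mathit{Step}=\{(b_j,b_{j+1}):j<h\}.$$

Let $\mathit{Lt}$ be the transitive closure of $\mathit{Step}$. Record each of the $h+1$ configurations as a $\mathit{Conf}$-fact, writing $b_j$ for the number $j$. This is a $D_n$-solution with $n+h+1$ elements.

Part (2) now follows from Lemmas 5.2 and 5.3. For (3), the upper bound is Lemma 5.3. Lemma 5.2 gives $2|K|>h$ for every MGSE. Apart from $0$ and $1$, the elements of $K$ are constants of the MGSE, and each conjunct contributes boundedly many. This gives both lower bounds.

For (1), every clause of $\Gamma_T$ has an ordered atom. Making all ordered atoms true therefore gives a model, and hence a strong explanation. The algorithms are those of Theorem 4.6(3). $\square$

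**Corollary 5.4.** *There are a fixed key-view schema, a fixed unary CQ with comparisons to constants, and a computable family of instances $I_n$ that satisfy Theorem 5.1(1) and have the following properties.*

1. *The set of $n$ for which an MGSE exists is r.e.-complete.*
2. *For every computable function $f$, there are infinitely many $n$ for which an MGSE exists, but every MGSE has more than $f(n)$ conjuncts and more than $f(n)$ constants that do not occur in $I_n$.*

*Proof.* Choose $\mathcal M$ with an r.e.-complete halting set. If (2) failed for some $f$, Theorem 5.1(3) would give a computable bound on the length of all but finitely many halting runs. The halting set would then be decidable. $\square$

## 6. Variations of the Framework

We now show that MGSEs reappear when the concept language or the constraints are restricted.

**Restricting the concepts.** Without selections, only finitely many concepts contain $a_i$, up to equivalence. So this fragment has a maximal strong explanation whenever it has a strong one. With selections, it suffices to bound the number of conjuncts.

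**Theorem 6.1.** *Let the schema have any FDs, IDs and nested UCQ views, and let $N\geq 1$. Among the strong explanations with at most $N$ conjuncts per concept, each lies below a maximal one.*

*Proof.* Temporarily allow real values in instances and real endpoints in concepts. Any finite set of reals can be moved into $\mathbb Q$ by an order automorphism of $\mathbb R$ that fixes a given finite set of rationals. So for rational concepts, subsumption and being strong keep their meaning.

A candidate explanation is described by a shape and a tuple of intervals. The shape says, for each conjunct in position $i$, that it is $\{a_i\}$, or else which relation and attribute it projects. There are finitely many shapes. The intervals of $\mathbb R$, including the empty one, are its convex subsets. They form a closed subset of the compact product space $\{0,1\}^{\mathbb R}$. Hence the candidates form a compact space.

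For a fixed finite instance $I'$ and a fixed value $b$, the condition $b\in C_i^{I'}$ depends on finitely many coordinates. It is therefore both open and closed. It follows that, for each candidate $E$, the strong explanations above $E$ form a closed set.

Along a chain of strong explanations, these closed sets are nested and nonempty, so they have a common point. By Zorn's lemma, the given explanation $E$ lies below a maximal one, $E^*$.

Finally, apply an automorphism that makes the endpoints of $E^*$ rational and fixes the constants of the schema, $q$, $I$, $\bar a$ and $E$. The image of $E^*$ is still strong, above $E$, and maximal. $\square$

**Restricting the constraints.** In the next theorem, the concept language is unrestricted.

**Theorem 6.2.** *Suppose that a strong explanation exists.*

1. *If the schema has only nested UCQ views, or only IDs, then some MGSE consists of nominals and $\top$.*
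2. *If the schema has only FDs, and its arity is at most $k$, then some MGSE has at most $N=1+2k^22^k|I|$ conjuncts per concept, where $|I|$ is the number of facts.*

*Proof.* (1) Suppose that $\bar a\in q(I')$ for some instance $I'$. The base facts of $I$ and $I'$ together generate an instance that contains both. In it, $\bar a$ is an answer and belongs to every explanation, so no explanation is strong.

Hence $\bar a$ is never an answer, and $(\{a_1\},\dots,\{a_m\})$ is strong. Replace a maximal set of these nominals by $\top$, subject to remaining strong. Every projection is empty in the empty instance. So the only concepts above $\{a_i\}$ are $\{a_i\}$ and $\top$, up to equivalence. The resulting tuple is therefore an MGSE.

(2) We claim that every strong explanation can be thinned, by deleting conjuncts, to a strong one with at most $N$ conjuncts per concept. Given the claim, the maximal explanation of Theorem 6.1 is an MGSE, since any strictly more general strong explanation could be thinned as well.

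The thinning uses Helly's property for intervals. For each conjunct $\pi_A(\sigma_B(R))$ in position $i$, fix a tuple $\bar d\in R^I\cap B$ with $d_A=a_i$. Let $P$ be the set of attributes on which $B$ is a single point. Group the conjuncts of position $i$ by $(R,\bar d,A,P)$. There are at most $k2^k|I|$ groups.

For each group and each attribute, keep a conjunct with the most restrictive lower bound, and one with the most restrictive upper bound. Also keep the nominal, if there is one. At most $N$ conjuncts remain in each position.

Suppose that some $\bar b\in q(I')$ belongs to the thinned tuple. We add facts to $I'$, one for each deleted conjunct, until $\bar b$ belongs to the original tuple. Since $q$ is monotone, this gives a contradiction, provided that the FDs are preserved.

Consider a deleted conjunct $\pi_A(\sigma_B(R))$ in position $i$. Let $\bar z^1,\dots,\bar z^r$ be tuples of $R$ that witness $b_i$ for the kept conjuncts of its group. Let $Z$ be the set of attributes on which they all agree. Then $Z\supseteq P\cup\{A\}$. Define a tuple $\bar z$ as follows.

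- On an attribute in $Z$, use the common value. It satisfies the most restrictive bounds of the group, so it lies in the corresponding interval of $B$.
- On any other attribute, the interval of $B$ is infinite. Use a value from it that does not yet occur in the instance.

Then $R(\bar z)$ witnesses $b_i$ for the deleted conjunct.

Let $X\to Y$ be an FD on $R$, and suppose that $\bar z$ agrees on $X$ with an existing tuple $\bar z'$. Then $X\subseteq Z$, because the other values of $\bar z$ are new. So $\bar z',\bar z^1,\dots,\bar z^r$ all agree on $X$, and hence on $Y$. Therefore $Y\subseteq Z$, and $\bar z$ agrees with $\bar z'$ on $Y$. $\square$

## 7. Conclusion

For strong explanations over schemas with keys and UCQ views, no algorithm can always return a most-general one or report that none exists. Nor can the search be confined to the active domain, or to any computable number of new constants. This holds for a fixed schema and query, and on instances where candidates are easy to verify. Bounding the number of conjuncts restores existence, for every combination of the constraints considered.

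Some questions remain open. Our polynomial-time verification covers the instances we construct, and we do not know whether being an MGSE is decidable for arbitrary key-view schemas. For that whole class, Proposition 3.3 places the existence problem in $\Sigma^0_2$, while Corollary 5.4 shows that it is $\Sigma^0_1$-hard. We also do not know whether a strong explanation guarantees an MGSE when keys are combined with union-free views, or when FDs are combined with IDs.

## References

[1] B. ten Cate, C. Civili, E. Sherkhonov, and W.-C. Tan. High-level why-not explanations using ontologies. In *PODS*, 2015. arXiv:1412.2332.

[2] B. ten Cate, V. Dalmau, M. Funk, and C. Lutz. Extremal fitting problems for conjunctive queries. In *PODS*, 2023. arXiv:2206.05080.

[3] D. Calvanese, M. Ortiz, M. Šimkus, and G. Stefanoni. Reasoning about explanations for negative query answers in DL-Lite. *JAIR*, 48, 2013.

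[4] İ. İ. Ceylan, T. Lukasiewicz, E. Malizia, C. Molinaro, and A. Vaicenavičius. Explanations for negative query answers under existential rules. In *KR*, 2020.

[5] T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence*, 15, 1995.

[6] B. Glavic, S. Köhler, S. Riddle, and B. Ludäscher. Towards constraint-based explanations for answers and non-answers. In *TaPP*, 2015.

[7] J. Huang, T. Chen, A. Doan, and J. F. Naughton. On the provenance of non-answers to queries over extracted data. *PVLDB*, 1(1), 2008.

[8] A. Klug. On conjunctive queries containing inequalities. *JACM*, 35(1), 1988.

[9] J. C. Shepherdson and H. E. Sturgis. Computability of recursive functions. *JACM*, 10(2), 1963.

[10] B. A. Trakhtenbrot. The impossibility of an algorithm for the decision problem for finite domains. *Doklady Akademii Nauk SSSR*, 70, 1950.
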